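# A SHORT PROOF FOR THE VARIATIONAL INEQUALITY APPROXIMATION OF CONVEX PARABOLIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neittaanmäki and Tiba approximated a linear parabolic control problem with convex state constraints by control problems for variational inequalities. We give a short proof that the approximate problems have optimal pairs and that these converge, on a subsequence, to an optimal pair of the original problem. As in their work, the energy space is compactly imbedded, the cost is convex and coercive in the control, and an admissible pair is assumed to exist. The proof uses only the linear state equation, and one passage to the limit gives both assertions. The coercive operator in the state equation need not be symmetric.

Subject classification (2020): 49J20, 49J40, 49J45

Key words: state constraints, parabolic variational inequality, weak lower semicontinuity

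## 1. Introduction

The idea of moving a state constraint into the state equation, which then becomes a variational inequality, was announced by D. Tiba [14] and developed by P. Neittaanmäki and D. Tiba [9]. See also [10], and the books [2, 11] for the control of variational inequalities. The main result of [9], Theorems 2.1 and 2.2 there, says that the resulting problems have solutions and that these approximate a solution of the constrained problem.

The proof in [9] works with the nonlinear equation. It multiplies by the time derivative of the state, applies the chain rule, and deduces compactness of the states in $C([0,T];H)$. A Cauchy estimate then gives strong convergence in $L^2(0,T;V)$, and demiclosedness of the subdifferential identifies the limit. The bounds and the compactness argument are used a second time when the approximation parameter $\varepsilon$ tends to zero.

We replace these steps by two observations. First, once the state is eliminated by means of the *linear* equation, the subdifferential condition is a *convex* inequality for the multiplier, so it survives weak limits. Second, the constrained problem is the member $\varepsilon=0$ of the approximating family, so existence and convergence follow from the same argument. No estimate for the variational inequality is needed.

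The ingredients have classical sources. Penalizing the residual of the state equation goes back to J.L. Lions [6] and A.V. Balakrishnan [1]; see M. Bergounioux [3] for penalization under state constraints. Writing a variational inequality in terms of its multiplier is the idea of U. Mosco's duality [7]. Expressing an evolution inclusion by a lower semicontinuous inequality is in the spirit of H. Brezis, I. Ekeland [4] and B. Nayroles [8], whose principle was applied to control problems, with a strongly compact set of controls, by L. Portinale and U. Stefanelli [12]. Our comparison is with the proof in [9], the simplest earlier one known to us; we have not been able to consult the texts of [10, 11, 14].

We now state the problem. Let $V,H,U$ be real Hilbert spaces, with $V\subset H\subset V^*$ dense and compact imbeddings; in particular $V$ is separable. The pairing of $V^*$ and $V$, which extends the inner product of $H$, is written $(\cdot,\cdot)$. For $0<T<\infty$ put

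$$\mathcal V=L^2(0,T;V),\quad \mathcal H=L^2(0,T;H),\quad \mathcal V^*=L^2(0,T;V^*),\quad \mathcal U=L^2(0,T;U),$$

and $\langle r,z\rangle=\int_0^T(r,z)\,dt$. Let $A:V\to V^*$ and $B:U\to H$ be bounded linear operators, with

$$(Av,v)\ge\omega|v|_V^2\quad\text{for all } v\in V\text{ and some }\omega>0. \tag{1.1}$$

Let $C\subset H$ be closed and convex, $y_0\in C$ and $f\in\mathcal V^*$. The constrained problem is

$$\text{Minimize }\{J(y,u)=g(y)+h(u)\} \tag{P}$$

subject to

$$y'+Ay=Bu+f,\qquad y(0)=y_0, \tag{1.2}$$

$$y(t)\in C\quad\text{for } t\in[0,T]. \tag{1.3}$$

The function $g:\mathcal H\to\mathbf R$ is convex, continuous and bounded below. The function $h:\mathcal U\to\,]-\infty,+\infty]$ is proper, convex and lower semicontinuous, and

$$h(u)\to+\infty\quad\text{as } |u|_{\mathcal U}\to\infty. \tag{1.4}$$

Since $h$ has a continuous affine minorant, (1.4) shows that it is bounded below too. We suppose that (P) has an admissible pair, that is, a pair of finite cost satisfying (1.2), (1.3).

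These hypotheses hold throughout. In [9] it is also assumed that $A$ is symmetric, $Ay_0\in H$ and $f\in\mathcal H$.

Apart from elementary facts on weak convergence and convexity, the proof uses only the basic theorem on linear parabolic equations ([6], Ch. III, §1; [13], Ch. III, §§1–2):

*For $r\in\mathcal V^*$ and $z_0\in H$ there is exactly one $z\in\mathcal V$ with $z'\in\mathcal V^*$, $z'+Az=r$ and $z(0)=z_0$. It belongs to $C([0,T];H)$, and $|z(t)|_H^2=|z_0|_H^2+2\int_0^t(z',z)\,ds$.*

All states are understood in this class. The theorem is proved in Section 2. In Section 3 we check that, under the hypotheses of [9], our problems are exactly the ones posed there.

## 2. The main result

Let $\varphi:V\to\{0,+\infty\}$ be the indicator function of $C\cap V$. For $\varepsilon>0$, the approximate problem of [9] is

$$\text{Minimize }\{J_\varepsilon(y,u)=g(y)+h(u)+\tfrac12|w|_{\mathcal V^*}^2\} \tag{P$_\varepsilon$}$$

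over all $[y,u,w]\in\mathcal V\times\mathcal U\times\mathcal V^*$ such that

$$y'+Ay+\varepsilon w=Bu+f,\qquad y(0)=y_0,\qquad w(t)\in\partial\varphi(y(t))\ \text{ a.e.} \tag{2.1}$$

The equation determines $w$ from $[y,u]$, so we may speak of optimal pairs.

Write $Su$ for the solution of (1.2), and $Lr$ for the solution of $z'+Az=r$, $z(0)=0$. By (1.1), $z=Lr$ satisfies

$$\tfrac12|z(t)|_H^2+\omega\int_0^t|z|_V^2\,ds\le\int_0^t(r,z)\,ds,\qquad t\in[0,T]. \tag{2.2}$$

Give $X=C([0,T];H)\cap\mathcal V$ the norm $|z|_X^2=\max_t|z(t)|_H^2+|z|_{\mathcal V}^2$. With $c=2+1/\omega$, (2.2) yields

$$\langle r,Lr\rangle\ge0,\qquad |Lr|_X^2\le c\int_0^T|(r,Lr)|\,dt. \tag{2.3}$$

In particular $|Lr|_X\le c|r|_{\mathcal V^*}$.

The following lemma is standard. We include a proof, whose first step is borrowed from the usual proof of the Aubin–Lions theorem ([5], Ch. 1, §5).

**Lemma 2.1.** *If $u_n\to u$ weakly in $\mathcal U$, then $Su_n\to Su$ strongly in $X$.*

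*Proof.* Put $r_n=B(u_n-u)$ and $z_n=Su_n-Su=Lr_n$. Then $r_n\to0$ weakly in $\mathcal H$, so $\{z_n\}$ is bounded in $X$ and $z_n(t)\to0$ weakly in $H$ for each $t$. As $H\subset V^*$ is compact, $|z_n(t)|_{V^*}\to0$, and dominated convergence gives $|z_n|_{\mathcal V^*}\to0$. Hence, using (2.3),

$$|z_n|_{\mathcal H}^2\le|z_n|_{\mathcal V^*}|z_n|_{\mathcal V}\to0,\qquad |z_n|_X^2\le c\,|r_n|_{\mathcal H}|z_n|_{\mathcal H}\to0.\qquad\square$$

**Theorem 2.2.** *Assume the standing hypotheses of Section 1.*

(i) *The problem* (P) *and each problem* (P$_\varepsilon$), $\varepsilon>0$, *have an optimal pair.*

(ii) *Let $[y_\varepsilon,u_\varepsilon]$ be any optimal pairs of* (P$_\varepsilon$). *Every sequence $\varepsilon\to0$ has a subsequence along which*

$$u_\varepsilon\to\tilde u\quad\text{weakly in } L^2(0,T;U), \tag{2.4}$$

$$y_\varepsilon\to\tilde y\quad\text{strongly in } C([0,T];H)\cap L^2(0,T;V), \tag{2.5}$$

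$$J_\varepsilon(y_\varepsilon,u_\varepsilon)\to J(\tilde y,\tilde u), \tag{2.6}$$

*for some optimal pair $[\tilde y,\tilde u]$ of* (P).

*Proof.* Let $K=\{v\in\mathcal V: v(t)\in C\text{ a.e.}\}$, a closed convex subset of $\mathcal V$. The inclusion in (2.1) holds if and only if $y\in K$ and $\langle w,v-y\rangle\le0$ for all $v\in K$. (For necessity, integrate. For sufficiency, take $v=k$ on an arbitrary measurable set and $v=y$ elsewhere, with $k$ in a countable $V$-dense subset of $C\cap V$.) Therefore (2.1) is equivalent to

$$y=Su-\varepsilon Lw\in K,\qquad \langle w,v-Su\rangle+\varepsilon\langle w,Lw\rangle\le0\quad\text{for all } v\in K. \tag{2.7}$$

For every $\varepsilon\ge0$, let $F_\varepsilon$ be the set of triples $[y,u,w]$ satisfying (2.7), and let $m_\varepsilon$ be the infimum over $F_\varepsilon$ of

$$I(y,u,w)=g(y)+h(u)+\tfrac12|w|_{\mathcal V^*}^2.$$

If $[y,u]$ satisfies (1.2), (1.3), then $[y,u,0]$ lies in every $F_\varepsilon$. Conversely, each triple in $F_0$ satisfies (1.2), (1.3), because $y$ is continuous and $C$ is closed. So a minimizer of $I$ on $F_0$ consists of an optimal pair of (P) and $w=0$, and

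$$-\infty<m_\varepsilon\le m_0=\inf(\mathrm P)<+\infty. \tag{2.8}$$

Now let $\varepsilon_n\to\delta\ge0$, and let $[y_n,u_n,w_n]\in F_{\varepsilon_n}$ be any sequence with

$$\limsup_{n\to\infty} I(y_n,u_n,w_n)\le m_\delta. \tag{2.9}$$

By (1.4) and the lower bounds on $g$ and $h$, the sequences $\{u_n\}$ and $\{w_n\}$ are bounded. On a subsequence, $u_n\to u$ weakly in $\mathcal U$ and $w_n\to w$ weakly in $\mathcal V^*$. Then $y_n\to y:=Su-\delta Lw$ weakly in $\mathcal V$, and $y\in K$.

In the inequality (2.7), the first term $\langle w_n,v-Su_n\rangle$ tends to $\langle w,v-Su\rangle$ by Lemma 2.1. The quadratic form $r\mapsto\langle r,Lr\rangle$ is continuous and nonnegative, hence convex and weakly lower semicontinuous. Thus

$$\delta\langle w,Lw\rangle\le\liminf_{n\to\infty}\varepsilon_n\langle w_n,Lw_n\rangle,$$

and $[y,u,w]\in F_\delta$. Since $I$ is also convex and lower semicontinuous,

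$$m_\delta\le I(y,u,w)\le\liminf_{n\to\infty} I(y_n,u_n,w_n)\le\limsup_{n\to\infty} I(y_n,u_n,w_n)\le m_\delta.$$

So $[y,u,w]$ minimizes $I$ on $F_\delta$, and the costs converge to $m_\delta$.

For (i), take $\varepsilon_n=\delta\ge0$ and a minimizing sequence. For (ii), take $\delta=0$ and the optimal triples of (P$_{\varepsilon_n}$), which satisfy (2.9) by (2.8). This gives (2.4) and (2.6) with $[\tilde y,\tilde u]=[y,u]$. Finally, (2.5) follows from Lemma 2.1:

$$|y_n-y|_X\le|Su_n-Su|_X+c\,\varepsilon_n|w_n|_{\mathcal V^*}\to0.\qquad\square$$

**Remark 1.** Lemma 2.1 is itself a special case of the theorem. Take $C=H$, $g=0$, and let $h$ be the indicator function of a closed ball. Every control in the ball is then optimal for every (P$_\varepsilon$), and (ii) reduces to the lemma.

The suboptimality result of [9], Corollary 2.3, also follows from (2.7).

**Corollary 2.3.** *In the situation of Theorem 2.2* (ii), *let $w_\varepsilon$ be given by* (2.1) *and put $y^\varepsilon=Su_\varepsilon$. As $\varepsilon\to0$,*

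$$|w_\varepsilon|_{\mathcal V^*}\to0,\qquad J(y^\varepsilon,u_\varepsilon)\to\min(\mathrm P),\qquad \operatorname{dist}_X(y^\varepsilon,K\cap X)=o(\varepsilon).$$

*Proof.* It suffices to argue on a subsequence given by the theorem. Both $g(y_\varepsilon)$ and $g(y^\varepsilon)$ tend to $g(\tilde y)$. Hence (2.6) and (2.4) give

$$h(u_\varepsilon)+\tfrac12|w_\varepsilon|_{\mathcal V^*}^2\to h(\tilde u)\le\liminf h(u_\varepsilon).$$

Thus $h(u_\varepsilon)\to h(\tilde u)$ and $|w_\varepsilon|_{\mathcal V^*}\to0$, which proves the first two assertions. The third holds because $y_\varepsilon\in K\cap X$ and $|y^\varepsilon-y_\varepsilon|_X\le c\,\varepsilon|w_\varepsilon|_{\mathcal V^*}$. $\square$

**Remark 2.** We have neither used nor asserted that (2.1) is solvable for every control. The set $F_\varepsilon$ is nonempty because (P) has an admissible pair.

## 3. The symmetric case

Suppose in addition, as in [9], that $A$ is symmetric, $y_0\in V$, $Ay_0\in H$ and $f\in\mathcal H$. In posing (P$_\varepsilon$), [9] takes from [2], Theorem 4.1, the fact that for each $u\in\mathcal U$ the system (2.1) has a solution $y\in X$ with $y'\in\mathcal H$. We have asked only for $y'\in\mathcal V^*$. This introduces no further states.

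**Proposition 3.1.** *For $\varepsilon>0$ and $u\in\mathcal U$, at most one pair $[y,w]\in\mathcal V\times\mathcal V^*$ satisfies* (2.1).

*Proof.* Given two solutions, put $d=w_1-w_2$, so that $y_1-y_2=-\varepsilon Ld$. Add the inequalities $\langle w_1,y_2-y_1\rangle\le0$ and $\langle w_2,y_1-y_2\rangle\le0$, and use (2.2):

$$0\le\langle d,y_1-y_2\rangle=-\varepsilon\langle d,Ld\rangle\le-\varepsilon\omega|Ld|_{\mathcal V}^2.$$

Hence $y_1=y_2$, and the equation gives $w_1=w_2$. $\square$

The state in (1.2) is unique as well. Under the hypotheses of [9], our problems (P) and (P$_\varepsilon$) therefore have the same admissible pairs and the same costs as the problems considered there. Theorem 2.2 thus contains Theorems 2.1 and 2.2 of [9] in full.
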